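# A Short Proof of the Regret Bounds for Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the regularized dual averaging method of Xiao (2010), whose main theorem bounds the regret, the primal variables and the dual average. We derive all three bounds from one inequality, proved by an induction whose step takes three lines. The proof uses no conjugate functions, Bregman divergences or regret decomposition. Its only tool is the quadratic growth of a strongly convex function around its minimizer, which we also prove. The argument covers every norm and every parameter sequence allowed in the theorem, and avoids a restriction on the auxiliary function that is used in the original proof. It also lowers the coefficient of the first-round correction from 2 to 1/2, which is best possible.

**Keywords:** online optimization, stochastic learning, dual averaging methods, regret bounds, strong convexity

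## 1. Introduction

An online learning algorithm revises its weights after each example, and is often asked to respect a regularization term, such as the $\ell_1$-norm, while doing so. The *regularized dual averaging* (RDA) method of Xiao (2010) linearizes the past losses and leaves the regularization term intact. Its basic guarantees all come from Theorem 1 of that paper. Here we give a short and self-contained proof of this theorem.

### 1.1 Regularized Online Optimization

In round $t$, an algorithm commits to a point $w_t$ and then pays $f_t(w_t)+\Psi(w_t)$. The convex function $\Psi$ is known from the start, while the convex loss $f_t$ is disclosed only after $w_t$ is chosen. The *regret* against $w\in\operatorname{dom}\Psi$ is

$$R_t(w)=\sum_{\tau=1}^t\big(f_\tau(w_\tau)-f_\tau(w)+\Psi(w_\tau)-\Psi(w)\big).\tag{1}$$

The original analysis first bounds $R_t(w)$ through two families of conjugate functions. It then bounds $\|w_{t+1}-w\|$ by a second argument. Later analyses obtain regret bounds from the general theory of follow-the-regularized-leader (FTRL) algorithms.

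We instead take the bound on $\|w_{t+1}-w\|$, strengthened by the term $\Psi(w_{t+1})$, as an induction hypothesis. This bound holds for all $w$ as soon as it holds at $w=w_{t+1}$, and at that point it follows from the bound of the previous round. Dropping nonnegative terms gives the regret bound. Moving $w$ gives the bound on the dual average.

### 1.2 Outline of Contents

Section 2 recalls the method. Section 3 states the theorem and the inequality behind it, and Section 4 records the consequences for stochastic learning. Section 5 compares the proof with earlier ones and credits its ingredients. Section 6 discusses sharpness. The complete proof is in Appendix A, which can be read directly after Section 3.

### 1.3 Notations and Generalities

We work in a finite-dimensional real space $\mathcal E\neq\{0\}$ with an arbitrary norm $\|\cdot\|$. The dual norm is $\|s\|_*=\max_{\|v\|=1}\langle s,v\rangle$, and $\mathcal B(w,r)$ is the closed ball with center $w$ and radius $r$. A function $F$ has *modulus* $\mu\ge0$ if

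$$F(\alpha w+(1-\alpha)u)\le\alpha F(w)+(1-\alpha)F(u)-\frac\mu2\alpha(1-\alpha)\|w-u\|^2\tag{2}$$

for all $w,u$ in its domain and all $\alpha\in(0,1)$. Moduli add when functions are added, and affine terms do not change them. A term with coefficient zero is understood to be absent.

## 2. Regularized Dual Averaging Method

The method uses an auxiliary function $h$, whose weight in each round is set by a sequence $\{\beta_t\}$.

---

**Algorithm 1** RDA method (Xiao, 2010)

**input:** a strongly convex function $h$ whose minimizer also minimizes $\Psi$, and numbers $0\le\beta_1\le\beta_2\le\cdots$.

**initialize:** $w_1=\arg\min_w h(w)$.

**for** $t=1,2,3,\ldots$ **do**

1. Obtain $g_t\in\partial f_t(w_t)$, and form the dual average $\bar g_t=\frac1t\sum_{\tau=1}^t g_\tau$.
2. Set
$$w_{t+1}=\arg\min_w\Big\{\langle\bar g_t,w\rangle+\Psi(w)+\frac{\beta_t}{t}h(w)\Big\}.\tag{3}$$

**end for**

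---

## 3. Regret Bounds for Online Optimization

Our standing assumptions and normalizations are those of Xiao (2010, Section 3):

- $\Psi$ is closed, proper and convex, with closed domain, modulus $\sigma\ge0$ and minimum value $0$.
- Every $f_t$ is convex and has a subgradient at each point of $\operatorname{dom}\Psi$.
- $h$ has modulus $1$ on $\operatorname{dom}\Psi$ and minimum value $0$.

Subdifferentiability of $h$ is also assumed there, but we do not need it. The two remaining hypotheses are

$$\|g_t\|_*\le G\quad\text{for all }t\ge1,\qquad\qquad\beta_0\triangleq\max\{\sigma,\beta_1\}>0.\tag{4}$$

For $D>0$, let

$$\mathcal F_D=\{w\in\operatorname{dom}\Psi\mid h(w)\le D^2\},\qquad\Gamma_D=\sup_{u\in\mathcal F_D}\ \inf_{s\in\partial\Psi(u)}\|s\|_*,$$

where an empty infimum is $+\infty$. Write $m_t=\sigma t+\beta_t$, which is positive for every $t\ge0$, and define

$$C_t=\frac{G^2}{2}\sum_{\tau=0}^{t-1}\frac1{m_\tau}+\frac12\cdot\frac{(\beta_0-\beta_1)G^2}{m_1^2},\qquad\Delta_t=\beta_tD^2+C_t.\tag{5}$$

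**Theorem 1** *Suppose that a run of Algorithm 1 satisfies (4). The following hold for every $t\ge1$ and every $w\in\mathcal F_D$.*

*(a) Regret:*
$$R_t(w)\le\Delta_t.$$

*(b) Primal variables:*
$$\|w_{t+1}-w\|^2\le\frac{2}{\sigma t+\beta_t}\big(\Delta_t-R_t(w)\big).$$

*(c) Dual average: if $r>0$ and $\mathcal B(w,r)\subset\mathcal F_D$, then*
$$\|\bar g_t\|_*\le\Gamma_D-\frac12\sigma r+\frac1{rt}\big(\Delta_t-R_t(w)\big).$$

Theorem 1 of Xiao (2010) is this statement with the coefficient $1/2$ of the last term of $C_t$ replaced by $2$. That term is nonnegative and each right-hand side increases with $\Delta_t$, so the original theorem follows in full.

The proof works with the *linearized regret*

$$L_t(w)=\sum_{\tau=1}^t\big(\langle g_\tau,w_\tau-w\rangle+\Psi(w_\tau)-\Psi(w)\big),\tag{6}$$

which satisfies $R_t(w)\le L_t(w)$ by the definition of a subgradient. Appendix A shows that

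$$L_t(w)+\Psi(w_{t+1})+\frac{m_t}{2}\|w-w_{t+1}\|^2\le\beta_th(w)+C_t,\qquad\forall\,t\ge1,\ w\in\operatorname{dom}\Psi,\tag{7}$$

and reads off the three parts from this inequality. We first record two special cases of the theorem.

### 3.1 General Convex Regularization

Any convex $\Psi$ has modulus $\sigma=0$. Take $\beta_t=\gamma\sqrt t$ for $t\ge 1$, with $\gamma>0$. Since $1+\sum_{\tau=1}^{t-1}\tau^{-1/2}\le2\sqrt t$, we recover the bound of Xiao (2010, Corollary 2):

$$\Delta_t\le\Big(\gamma D^2+\frac{G^2}{\gamma}\Big)\sqrt t.$$

### 3.2 Strongly Convex Regularization

If $\sigma>0$, we may take $\beta_t=0$ for all $t\ge1$. Then $\beta_0=\sigma$ and

$$\Delta_t=\frac{G^2}{2\sigma}\Big(2+\sum_{\tau=1}^{t-1}\frac1\tau\Big)\le\frac{G^2}{2\sigma}(3+\ln t).$$

The corresponding bound in Xiao (2010, Equation 20) has $6+\ln t$.

## 4. Convergence Rates for Stochastic Learning

Let $f_t(w)=f(w,z_t)$ with $z_1,z_2,\ldots$ i.i.d., and let $\phi(w)=\mathbf E_zf(w,z)+\Psi(w)$. Write $\bar w_t=\frac1t\sum_{\tau=1}^tw_\tau$. As usual, the subgradients are chosen measurably and the expectations are assumed to exist. The standard online-to-batch argument, as used in Xiao (2010, Theorem 3), gives the following.

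**Corollary 2** *If (4) holds and $w^\star\in\mathcal F_D$ minimizes $\phi$, then*

$$\mathbf E\,\phi(\bar w_t)-\phi(w^\star)\le\frac{\Delta_t}{t},\qquad\mathbf E\|w_{t+1}-w^\star\|^2\le\frac{2\Delta_t}{\sigma t+\beta_t}.$$

*If also $\mathcal B(w^\star,r)\subset\mathcal F_D$ with $r>0$, then $\mathbf E\|\bar g_t\|_*\le\Gamma_D-\sigma r/2+\Delta_t/(rt)$.*

**Proof** The point $w_\tau$ is independent of $z_\tau$, and $\phi$ is convex. Hence

$$\mathbf E\,R_t(w^\star)=\sum_{\tau=1}^t\big(\mathbf E\,\phi(w_\tau)-\phi(w^\star)\big)\ge t\big(\mathbf E\,\phi(\bar w_t)-\phi(w^\star)\big)\ge0.$$

Now take expectations in Theorem 1. ■

## 5. Related Work

The proof in Xiao (2010, Appendix B) extends the analysis of Nesterov (2009). It introduces two families of conjugate-type functions and four lemmas, one of which invokes the duality between strong convexity and smoothness. Part (b) is then derived from subgradient optimality conditions. We use none of these steps. Our proof of part (c) is a condensed form of the perturbation argument in Xiao's Section B.4, and we claim no new idea there.

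Saha, Jain and Tewari (2012) gave a simpler regret analysis of RDA by bounding stability and forward regret separately. This separation loses a constant factor. In the setting of Section 3.2 their stated bound is $(2G^2/\sigma)(1+\ln t)$, whose leading term is four times that of Theorem 1.

The simplest earlier proofs we know that keep the leading constant treat RDA as an FTRL algorithm. McMahan (2017) combines the Strong FTRL Lemma, convex-analytic estimates of its per-round terms, and an extension to composite objectives. Zhou et al. (2020) follow the same route. Joulani, György and Szepesvári (2017) combine a regret decomposition with a forward-regret bound expressed through generalized Bregman divergences. Orabona (2019, Chapter 7) starts from an exact regret identity, and handles composite losses through the increments of the regularizer, following Orabona, Crammer and Cesa-Bianchi (2015). These frameworks cover many more algorithms than we do. The table compares what is needed for RDA.

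| Task | FTRL route | Present proof |
|---|---|---|
| Relate the regret to the minimized functions | Decomposition lemma or identity | The minimized function is $\beta_th-L_t$ |
| Bound one round | Stability estimate | Induction hypothesis at $w_{t+1}$ |
| Account for $\Psi$ | Move it into the regularizer and reindex | It cancels in the induction step |
| Bound $\Vert w_{t+1}-w\Vert$ | Retain and estimate a terminal term | Induction hypothesis at $w$ |

Thus four steps become the single calculation (11). Unrolling that calculation gives a telescoping sum of the kind found in the FTRL proofs. The saving lies in choosing a hypothesis that makes their intermediate statements unnecessary. To reach all of Theorem 1, the FTRL route would still need an argument for part (c) and another for the first round. With initial regularizer $\beta_1h$, its usual estimate for that round is $G^2/(2\beta_1)$, which is too large when $\beta_1<\sigma$ and infinite when $\beta_1=0$.

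The ingredients of our induction are classical. Linearizing the regret is standard since Zinkevich (2003). Evaluating an induction hypothesis at the next minimizer is the be-the-leader argument (Kalai and Vempala, 2005). Combining this with quadratic growth is the estimate-sequence technique (Nesterov, 2005; Nesterov and Shikhman, 2015), a version of which Xiao (2010, Appendix D) uses for the accelerated RDA method. Joint bounds on an objective gap and the distance of the last iterate appear, in Euclidean settings, in Grimmer and Li (2023) and Gao et al. (2025, Theorem 3.3). Our contribution is the direct derivation of the whole theorem through (7), including the sharp first-round coefficient.

## 6. Discussions and Extensions

### 6.1 Sharpness of the First-Round Term

Let $\mathcal E=\mathbf R$, $\Psi(w)=h(w)=w^2/2$, and $\beta_t=0$ for $t\ge1$. Take $f_1(w)=w$ and $f_2(w)=-w$, so that $G=\sigma=\beta_0=1$. Then $w_1=0$, $w_2=-1$ and $R_2(0)=3/2$. If the coefficient $1/2$ of the last term of $C_t$ were replaced by $\kappa$, we would have $\Delta_2=1+\kappa$. Part (a) therefore fails for every $\kappa<1/2$.

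### 6.2 General Auxiliary Functions

When $\beta_1<\sigma$, the original proof relies on the estimate $h(w_2)\le2G^2/m_1^2$. This is Lemma 12 of Xiao (2010), which assumes $h=\Psi/\sigma$, although the theorem does not. The estimate can fail for other choices of $h$. In the example above, take $\beta_t=\ln t$ and $h(w)=w^2/2+\rho|w|$. We still have $w_2=-1$, and $h(w_2)=1/2+\rho$ exceeds $2$ when $\rho>3/2$.

Our proof needs only a *lower* bound on $h(w_2)$, which strong convexity always provides. It therefore establishes the theorem for every $h$ allowed in its statement.

## Appendix A. Proof of Theorem 1

All functions below are restricted to $\operatorname{dom}\Psi$. If $F$ has modulus $\mu\ge0$ and is minimized at $u$, then

$$F(w)\ge F(u)+\frac\mu2\|w-u\|^2\qquad\text{for all }w.\tag{8}$$

Indeed, the left side of (2) is at least $F(u)$. Subtract $F(u)$, divide by $\alpha$, and let $\alpha\downarrow0$. We also use the scalar inequality

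$$Gd-\frac m2d^2\le\frac{G^2}{2m}\qquad(m>0),\tag{9}$$

which is a rearrangement of $(G-md)^2\ge0$.

### A.1 The Induction

Put $P_t=L_t-\beta_th$ and $d_t=\|w_{t+1}-w_t\|$. Inequality (7) reads

$$P_t(w)+\Psi(w_{t+1})\le C_t-\frac{m_t}{2}\|w-w_{t+1}\|^2.\tag{10}$$

Up to an additive constant, $-P_t$ is $t$ times the objective in (3). So it has modulus $m_t$ and is minimized at $w_{t+1}$. By (8), *it suffices to verify (10) at $w=w_{t+1}$.*

Let $t\ge2$, and assume that (10) holds for $t-1$ and all $w$. Then

$$\begin{aligned}
P_t(w_{t+1})+\Psi(w_{t+1})&\le P_{t-1}(w_{t+1})+\Psi(w_t)+\langle g_t,w_t-w_{t+1}\rangle\\
&\le C_{t-1}-\frac{m_{t-1}}{2}d_t^2+Gd_t\\
&\le C_{t-1}+\frac{G^2}{2m_{t-1}}=C_t.
\end{aligned}\tag{11}$$

The first line uses (6) and $(\beta_t-\beta_{t-1})h\ge0$. The second uses the induction hypothesis at $w_{t+1}$ and $\|g_t\|_*\le G$. The third is (9).

For $t=1$, the functions $\Psi+\beta_1h$ and $\Psi+\beta_1h+\langle g_1,\cdot\rangle$ have modulus $m_1$, and are minimized at $w_1$ and $w_2$ respectively. Apply (8) to each at the other's minimizer and add. This gives $m_1d_1^2\le\langle g_1,w_1-w_2\rangle\le Gd_1$, so $d_1\le G/m_1$. Also $h(w_2)\ge d_1^2/2$ by (8). Using (9) with $m=\beta_0\ge\beta_1$, we get

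$$\begin{aligned}
P_1(w_2)+\Psi(w_2)&=\langle g_1,w_1-w_2\rangle-\beta_1h(w_2)\\
&\le Gd_1-\frac{\beta_1}{2}d_1^2\ \le\ \frac{G^2}{2\beta_0}+\frac{\beta_0-\beta_1}{2}d_1^2\ \le\ C_1.
\end{aligned}$$

This proves (7) for all $t\ge1$.

### A.2 Bounding the Regret and the Primal Variable

For $w\in\mathcal F_D$, inequality (7) and $\Psi\ge0$ give

$$R_t(w)\le L_t(w)\le\Delta_t-\frac{m_t}{2}\|w-w_{t+1}\|^2.\tag{12}$$

This proves (a) and (b).

### A.3 Bounding the Dual Average

We may assume $\Gamma_D<\infty$. Choose a unit vector $v$ with $\langle\bar g_t,v\rangle=\|\bar g_t\|_*$, and let $u=w-rv\in\mathcal F_D$. For any $s\in\partial\Psi(u)$, the function $\Psi-\langle s,\cdot\rangle$ is minimized at $u$, so (8) gives $\Psi(w)-\Psi(u)\ge-r\|s\|_*+\sigma r^2/2$. By (12), applied at $u$ and at $w$,

$$\begin{aligned}
\Delta_t-R_t(w)\ge L_t(u)-L_t(w)&=t\big(r\|\bar g_t\|_*+\Psi(w)-\Psi(u)\big)\\
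&\ge rt\Big(\|\bar g_t\|_*-\|s\|_*+\frac{\sigma r}{2}\Big).
\end{aligned}$$

Dividing by $rt$ and using $\inf_{s\in\partial\Psi(u)}\|s\|_*\le\Gamma_D$ proves (c). ■
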